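\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Sum-of-Squares Universality from Odd Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The universality of sum-of-squares (SOS) polynomial flows rests on one theorem: every increasing continuous function can be approximated, uniformly on compact sets, by polynomials that increase on the whole real line. We prove this theorem in a few lines from the limit $(1-s/m)^m\to e^{-s}$. The approximants are nonnegative combinations of compositions of odd powers, so their monotonicity is visible from the formula. The proof needs no Weierstrass theorem, smoothing, derivative or integral. The same construction shows that a single SOS block with a single square approximates every continuous increasing triangular map, and hence every target distribution.
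\end{abstract}

\section{Introduction}

Normalizing flows represent a probability distribution as the image of a simple one under an invertible map. In the SOS flow of Jaini, Selby and Yu \citeyearpar{JSY19}, the map is triangular, and each component is an increasing polynomial in its last variable. Their main theorem (Theorem~3 there) says that increasing polynomials are dense among increasing continuous functions.

The proofs known to us start from a general theorem on polynomial approximation, and then do further work to obtain monotonicity on the whole line. This raises a question: can one write down approximants whose monotonicity and convergence are both immediate?

We show that one can. In \S\ref{sec:setup} we fix the definitions and explain two gaps in the original proof. In \S\ref{sec:prev} we review the other proofs and the classical ideas that ours borrows. In \S\ref{sec:odd} we give the construction and state the results, which are proved in Appendix~\ref{app:proofs}. The proof of the main theorem comes first there and can be read on its own.

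The contributions are:
\begin{itemize}
\item a short proof of the density theorem that assumes no approximation theorem;
\item a derivation, from the same formula, of the universality of SOS flows for triangular maps and for distributions.
\end{itemize}

\section{Approximation through increasing polynomials}
\label{sec:setup}

Throughout, \emph{increasing} means nondecreasing, and an \emph{increasing polynomial} is one that increases on all of $\RR$. A map $\Tb:\RR^d\to\RR^d$ is \emph{increasing triangular} if each component $T_j$ depends only on $z_1,\dots,z_j$ and is increasing in $z_j$. SOS flows are built from the increasing polynomials
\begin{equation}\label{eq:sos}
\mathfrak{P}_{2r+1}(z;c,\mathbf a)=c+\int_0^z\sum_{\kappa=1}^k\Big(\sum_{l=0}^r a_{l,\kappa}u^l\Big)^2\rmd u .
\end{equation}

For each $j$, fix a class $\mathcal H_j$ of continuous real functions on $\RR^{j-1}$, called \emph{conditioners}, with $\mathcal H_1=\RR$. We assume that it is \emph{universal}: it contains the constants and approximates every continuous function uniformly on compact sets. Neural networks are the usual choice. A \emph{single-block SOS flow with $k$ squares} is a map $\Sb$ whose $j$-th component is \eqref{eq:sos} evaluated at $z=z_j$, where $c$ and the $a_{l,\kappa}$ are members of $\mathcal H_j$ evaluated at $(z_1,\dots,z_{j-1})$.

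\citet{JSY19} combine the Weierstrass theorem with a lemma of Mulansky and Neamtu: a dense subspace meets a convex set with nonempty interior in a dense subset of that set. Two examples show why a different argument is needed.

\begin{example}[The cone has empty interior]\label{ex:int}
Let $f\in C[0,1]$ be increasing and let $\eps>0$. Pick $a<b$ with $f(b)-f(a)<\eps$, and a continuous $g$ with $0\le g\le\eps$, $g(a)=\eps$ and $g(b)=0$. Then $f+g$ is not increasing. So the increasing functions have empty interior in $C[0,1]$, and the lemma does not apply to them.
\end{example}

\begin{example}[Monotonicity on an interval is not enough]\label{ex:glob}
The polynomial $x^2$ increases on $[0,1]$ but not on $\RR$, so it is not of the form \eqref{eq:sos}. The same is true of its Bernstein approximants $x^2+x(1-x)/n$ for $n\ge2$.
\end{example}

\begin{remark}\label{rem:W}
The density theorem implies the Weierstrass theorem at once. A continuous function on a compact interval is uniformly close to a piecewise linear $g$, and $g(x)+Lx$ is increasing for large $L$. Approximate the latter and subtract $Lx$. A proof that cites Weierstrass therefore leaves the construction of polynomial approximants to that citation.
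\end{remark}

\section{Connection to earlier proofs}
\label{sec:prev}

We discuss the closest work here, and compare the routes to the density theorem in Table~\ref{tab:proofs}.

\medskip\noindent\textbf{Square root of the derivative:}
The shortest correct earlier route that we know is the following. Smooth $f$ to an increasing $C^1$ function $g$, approximate $\sqrt{g'}$ by a polynomial $q$ using the Weierstrass theorem, and estimate the distance from $g$ to $g(0)+\int_0^xq^2$. \citet{Teshima20} use the multivariate form of this argument for $C^1$ maps; see also \citet{Ishikawa22}. They also point out that passing from one variable to triangular maps requires coefficients that are continuous in the other variables, which \citet{JSY19} do not establish.

\medskip\noindent\textbf{Bernstein polynomials:}
The Bernstein polynomials of an increasing continuous function converge to it and increase on $[0,1]$. \citet{Ramasinghe21} build universal flows from polynomials of this type. By Example~\ref{ex:glob}, an additional correction is needed to obtain monotonicity on $\RR$.

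\medskip\noindent\textbf{Sums of approximate steps:}
Reducing approximation to the case of a single jump is a classical way to prove the Weierstrass theorem; see the survey of \citet{Pinkus00}. \citet{ML00} approximated the jump by an exponential of a high power, and \citet{Kuhn64} by the polynomials $(1-x^n)^{2^n}$. Sums of steps also underlie the Stone--Weierstrass theorems for monotone functions of \citet{Besnard12} and \citet{Minguzzi25}.

Our step is a variant of Kuhn's, and it converges by way of a function like Mittag-Leffler's. We pass from a finite grid to an interval as in the theorem of \citet{Polya20} on distribution functions. What we add is the observation that, when both exponents are odd, the step increases on all of $\RR$. This supplies the constraint in the theorem, and it lets us check convergence at only finitely many points. We have not seen this observation used for the density theorem.

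\begin{table}[ht]
\centering\small
\caption{Routes to approximation by polynomials that increase on $\RR$.}
\label{tab:proofs}
\medskip
\begin{tabular}{lll}
\toprule
Route & Theorem assumed & Remaining steps\\
\midrule
\citet{JSY19} & Weierstrass & incomplete (Examples~\ref{ex:int} and~\ref{ex:glob})\\
Square root & Weierstrass & smooth, differentiate, take the root, square, integrate\\
Bernstein & Bernstein & prove monotonicity on $[0,1]$, correct outside it\\
\midrule
Odd powers & none & take a limit at finitely many points\\
\bottomrule
\end{tabular}
\end{table}

\section{Odd-power polynomials}
\label{sec:odd}

For $t>0$ and odd positive integers $m,n$, consider
\[
H(x)=1+\Big(\frac{(x/t)^n}{m}-1\Big)^m .
\]
This polynomial is a composition of odd powers and increasing affine maps, so it is increasing. As $m\to\infty$ it tends to $1-e^{-(x/t)^n}$. For $x\ge0$ and large $n$, that function approximates a unit jump at $t$. Adding up such jumps gives the main theorem.

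\begin{theorem}[Theorem 3 of \citealp{JSY19}]\label{thm:main}
Let $f:\RR\to\RR$ be continuous and increasing. For every compact $K\subseteq\RR$ and $\eps>0$, there is a polynomial $P$, increasing on all of $\RR$, with $|P-f|\le\eps$ on $K$.
\end{theorem}

Adding a small positive multiple of $x$ makes $P$ strictly increasing. The proof uses $f$ only on a compact interval containing $K$, so it also applies when the domain of $f$ is any interval.

Our approximants come with an explicit representation \eqref{eq:sos}, so no theorem on sums of squares is needed. Indeed, $H(0)=0$ and $H'=g^2$ for the polynomial
\begin{equation}\label{eq:g}
g(x)=\sqrt{n/t}\;(x/t)^{(n-1)/2}\Big(\frac{(x/t)^n}{m}-1\Big)^{(m-1)/2}.
\end{equation}

The weights of the jumps are increments of $f$. If $f$ depends continuously on further variables, so do the weights. This yields the two universality statements that \citet{JSY19} draw from their theorem.

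\begin{theorem}\label{thm:tri}
Fix $k\ge1$, and let $\Tb:\RR^d\to\RR^d$ be a continuous increasing triangular map. For every compact $K\subseteq\RR^d$ and $\eps>0$, there is a bijective single-block SOS flow $\Sb$ with $k$ squares such that $\max_j|S_j-T_j|\le\eps$ on $K$.
\end{theorem}

\begin{theorem}\label{thm:dist}
Fix $k\ge1$. Let $\mathbf z$ be a random vector with a density on $\RR^d$, and let $\nu$ be any Borel probability measure on $\RR^d$. There are bijective single-block SOS flows $\Sb^{(h)}$ with $k$ squares such that the law of $\Sb^{(h)}(\mathbf z)$ converges weakly to $\nu$ as $h\to\infty$.
\end{theorem}

\section{Conclusion}

The density of increasing polynomials follows from the monotonicity of odd powers and the limit that defines the exponential. Since the approximant is linear in finitely many values of the target, the argument extends to triangular maps. The results are qualitative, as in the original paper, and we have made no attempt to keep the degrees small.

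\appendix
\section{Proofs}
\label{app:proofs}

\subsection{The density theorem}

\begin{restated}
Let $f:\RR\to\RR$ be continuous and increasing. For every compact $K\subseteq\RR$ and $\eps>0$, there is a polynomial $P$, increasing on all of $\RR$, with $|P-f|\le\eps$ on $K$.
\end{restated}

\begin{proof}
It suffices to achieve error $2\eps$. After an increasing affine change of variable, $K\subseteq[0,1]$. Choose $0=x_0<\dots<x_N=1$ so that the increments $w_i=f(x_i)-f(x_{i-1})\ge0$ are at most $\eps$, and pick $t_i\in(x_{i-1},x_i)$. For odd $m,n\ge1$, put
\[
P=f(0)+\sum_{i=1}^N w_iH_i,\qquad H_i(x)=1+\Big(\frac{(x/t_i)^n}{m}-1\Big)^m .
\]
Odd powers increase on $\RR$, so $P$ does too. At each grid point $x_l$,
\begin{equation}\label{eq:lim}
\lim_{n\to\infty}\lim_{m\to\infty}H_i(x_l)=\lim_{n\to\infty}\big(1-e^{-(x_l/t_i)^n}\big)=
\begin{cases}1,& i\le l,\\ 0,& i>l,\end{cases}
\end{equation}
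so $P(x_l)$ tends to $f(0)+w_1+\dots+w_l=f(x_l)$. Fix $n$, and then $m$, so that $|P(x_l)-f(x_l)|\le\eps$ for all $l$. For $x\in[x_{l-1},x_l]$, monotonicity gives
\begin{equation}\label{eq:sand}
f(x)-2\eps\le f(x_{l-1})-\eps\le P(x)\le f(x_l)+\eps\le f(x)+2\eps .
\end{equation}
\end{proof}

\subsection{Consequences for SOS flows}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
It suffices to achieve error $4\eps$. Take $R>0$ with $K\subseteq[-R,R]^d$ and fix $j$. Put $Y=[-R,R]^{j-1}$ and $f(y,x)=T_j(y,2Rx-R)$ for $(y,x)\in Y\times[0,1]$.

\emph{Adding a parameter.} By uniform continuity, there is one grid $0=x_0<\dots<x_N=1$ such that the continuous functions $w_i(y)=f(y,x_i)-f(y,x_{i-1})$ take values in $[0,\eps]$ on $Y$. Define $t_i$ and $H_i$ as before, and let $\delta=1/(16N^4)$. By \eqref{eq:lim}, we can fix odd $m,n$ with
\begin{equation}\label{eq:delta}
|H_i(x_l)-\mathbf 1_{i\le l}|\le\delta\qquad\text{for all } i,l .
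\end{equation}
Then $P(y,x)=f(y,0)+\sum_iw_i(y)H_i(x)$ is within $N\eps\delta\le\eps$ of $f(y,x)$ whenever $x$ is a grid point. As in \eqref{eq:sand}, $|P-f|\le2\eps$ on $Y\times[0,1]$.

\emph{Reducing to one square.} Let $g_i$ be the polynomial \eqref{eq:g} with $t=t_i$, so that $H_i(x)=\int_0^xg_i^2$. By \eqref{eq:delta}, $\int_0^1g_i^2\le2$ for every $i$, and for $i<l$,
\[
\int_0^{x_i}g_l^2\le\delta,\qquad \int_{x_i}^1g_i^2\le2\delta .
\]
Applying the Cauchy--Schwarz inequality on $[0,x_i]$ and on $[x_i,1]$ gives
\[
\int_0^1|g_ig_l|\le\sqrt{2\delta}+\sqrt{4\delta}\le4\sqrt\delta=N^{-2}.
\]
Now set
\[
Q(y,x)=f(y,0)+\int_0^x\Big(\sum_{i=1}^N\sqrt{w_i(y)}\,g_i(u)\Big)^2\rmd u .
\]
Expanding the square shows that $Q-P$ is a sum of $N(N-1)$ cross terms, each at most $\eps N^{-2}$ in absolute value. Hence $|Q-f|\le3\eps$ on $Y\times[0,1]$.

\emph{Choosing the conditioners.} Substitute $x=(z+R)/(2R)$ and move the lower limit of integration to $z=0$. This writes $Q$ as
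\[
c(y)+\int_0^z\Big(\sum_{l=0}^{r}a_l(y)v^l\Big)^2\rmd v ,
\]
where $c(y)=Q(y,1/2)$ and each $a_l(y)$ is a fixed linear combination of the $\sqrt{w_i(y)}$. All these coefficients are continuous on $Y$. We take $r$ larger than the degrees of the $g_i$, so that $a_r=0$.

The displayed expression is a polynomial in $(z,c,a_0,\dots,a_r)$, hence uniformly continuous on bounded sets. It therefore changes by at most $\eps$ on $Y\times[-R,R]$ when we replace $c,a_0,\dots,a_{r-1}$ by sufficiently close members of $\mathcal H_j$, and $a_r$ by a sufficiently small nonzero constant. Call the result $S_j$, and take the other $k-1$ squares to be zero. Then $|S_j-T_j|\le4\eps$ on $K$.

Since $a_r\ne0$, the increasing polynomial $S_j(y,\cdot)$ is nonconstant for every $y\in\RR^{j-1}$. It is thus a strictly increasing bijection of $\RR$. Solving for one coordinate at a time shows that $\Sb$ is a bijection of $\RR^d$.
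\end{proof}

The last proof sends one coordinate of the source along a piecewise linear curve through finitely many atoms. This device is known from work on generative networks; see \citet{Yang22}. It avoids the exact triangular transport map, which need not be continuous.

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Weak convergence of probability measures on $\RR^d$ is metrizable, and the finitely supported measures are dense. After moving the atoms slightly, it therefore suffices to treat a measure $\nu$ with masses $\pi_1,\dots,\pi_M>0$ at points $\mathbf v_1,\dots,\mathbf v_M$ whose first coordinates strictly increase.

The distribution function of $z_1$ is continuous, so there are $-\infty=s_0<s_1<\dots<s_M=\infty$ with $\Pr(s_{l-1}<z_1<s_l)=\pi_l$. Let $\gamma=\mathbf v_l$ on $(s_{l-1},s_l)$. Then $\gamma(z_1)$ is defined almost surely and has law $\nu$.

For large $h$, the intervals $[s_l-1/h,s_l+1/h]$ with $1\le l<M$ are disjoint. Let $\gamma_h$ be obtained from $\gamma$ by interpolating linearly across them. The map $\mathbf z\mapsto\gamma_h(z_1)$ is continuous and triangular. It is also increasing: its first component increases in $z_1$, and for $j\ge2$ its $j$-th component does not depend on $z_j$.

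Theorem~\ref{thm:tri} gives a bijective flow $\Sb^{(h)}$ within $1/h$ of this map on $[-h,h]^d$. Then $\Sb^{(h)}(\mathbf z)\to\gamma(z_1)$ whenever $z_1\notin\{s_1,\dots,s_{M-1}\}$. The convergence thus holds almost surely, and hence in distribution.
\end{proof}

\end{document}
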